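# The size × curvature limit of global strategies for nonlinear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear least-squares problems with an injective Jacobian, a complete output set and finite curvature. Let $R$ be a lower bound for the radius of projected curvature of the geodesics of the output set. Suppose that a point of residual at most $\delta$ lies within geodesic distance $L$ of the initial guess. We give an explicit residual level $\Psi$ and an explicit critical size $L_*$ with two properties. The Gauss-Newton algorithm with short curvature steps gets below any level larger than $\Psi$, in a number of iterations independent of the dimensions and of the conditioning. When $L>L_*$, every algorithm needs, in the worst case, exponentially many evaluations in the number $n$ of parameters to reach a level smaller than $\Psi$. For $\delta=0$ the critical size is $\pi R$, and there $\Psi$ jumps from $0$ to $2R$.

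For $\delta<R$, and a bound of at least $2/R$ on the full curvature, the exponent of the cost of approaching the residual $\delta$ is of order $n(L-L_*)/R$, and random restarts attain this order. Unless NP = RP, the limit $\Psi$ also binds polynomial-time algorithms which are given the program of the model.

**Key Words:** Nonlinear least-squares, Global minimum, Projected curvature, Curvature step-size, Size × curvature condition, Gauss-Newton, Complexity.

**Nomenclature**

- $F(x)\in\mathbb R^q$: residual, with Jacobian $J(x)$
- $r=\|F\|$, $f=\frac12r^2$: norm of residual, objective function
- $y$, $\alpha$: descent direction, step-size
- $p,v,a$: path on the output set, its velocity and acceleration for the arc length $s$
- $\sigma=\langle p,v\rangle$: slope of $f$ on $p$
- $\nu_L=|\sigma|$, $r_L=(r^2-\sigma^2)^{1/2}$: linearized displacement and residual
- $d$: geodesic distance
- $R$: lower bound for the radius of projected curvature of geodesics
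- $K$: upper bound for the full curvature
- $L,\delta$: size and noise level
- $L_*,\Psi$: critical size and limit residual

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^q$ be of class $\mathcal C^4$, with $n\ge2$. We are interested in the global solution of

$$\hat x\ \text{ minimizes }\ f(x)=\tfrac12\|F(x)\|^2\ \text{ on }\mathbb R^n. \tag{1}$$

A line search algorithm moves from $x_k$ to $x_k+\alpha_ky_k$. The Gauss-Newton direction is the solution of

$$J(x_k)^tJ(x_k)\,y_k=-\nabla f(x_k). \tag{2}$$

Al Khoury and Chavent [1], extending [2], choose $\alpha_k$ by looking at the image $p$ of the search line in the data space. They call *projected curvature* the projection of $a$ on the plane spanned by $p$ and $v$. Its norm is $|\langle p,a\rangle|/r_L$ when $r_L>0$. Their step-size comes from the following result.

**Theorem 1.1** ([1]) *Suppose that $\sigma(0)<0$ and that the radius of projected curvature of $p$ is at least $R$ up to the first stationary point of $r$. Then the arc length of this point is at least $R\arctan\big(\nu_L(0)/(R+r_L(0))\big)$.*

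This leads to convergence towards stationary points. In an inverse problem, however, one wants to fit the data down to the noise level. We ask which residual a curvature bound allows an efficient algorithm to guarantee, and whether some other strategy could do better than curvature steps.

We consider the models $(F,x_0)$ which satisfy four hypotheses.

- **(H0)** $J(x)$ is injective for every $x$, and the Riemannian metric $\|y\|_x=\|J(x)y\|$ is complete. This holds if the singular values of $J$ have any positive lower bound. The associated distance is $d$.
- **(H1)** On the image of every geodesic, $|\langle p,a\rangle|\le r_L/R$. That is, the radius of projected curvature is at least $R$.
- **(H2)** $\|F''(x)(y,y)\|\le K\|J(x)y\|^2$ for all $x,y$.
- **(H3)** There is a point $x^*$ with $d(x_0,x^*)\le L$ and $r(x^*)\le\delta$.

Hypothesis (H2) is the finite curvature condition of [4]. It implies (H1) with $R=1/K$, so we take $K\ge1/R$. It may be much larger. Dividing $F$ by $R$, **we suppose from now on that $R=1$**, and we denote this class by $\mathcal M(K,L,\delta)$.

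The critical size is

$$L_*(\delta)=\pi-\arcsin\delta\ \text{ if }\delta\le1,\qquad L_*(\delta)=0\ \text{ if }\delta>1,$$

and the limit residual is

$$\Psi(L,\delta)=\begin{cases}\delta & \text{if } L<L_*(\delta),\\ 1-\cos L+\sqrt{\delta^2-\sin^2L}& \text{if } L_*(\delta)\le L\le\pi-\arctan\delta,\\ 1+1/\cos\varphi& \text{if } L\ge\pi-\arctan\delta,\end{cases} \tag{3}$$

where $\varphi\in[0,\pi/2[$ solves $\tan\varphi-\varphi=L+\delta-\pi$. Neither depends on $K$. We prove the following for the class $\mathcal M(K,L,\delta)$.

1. Gauss-Newton with short curvature steps reaches $\Psi+\epsilon$ in a number of iterations which depends only on $K,L,\delta,\epsilon$ (Theorem 3.2).
2. If $L>L_*$, reaching a fixed level below $\Psi$ takes $e^{\Omega(n)}$ evaluations in the worst case, for every algorithm (Theorem 4.3). Access to the program of $F$ does not make the task polynomial, unless NP = RP (Theorem 4.5).
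3. If $\delta+\epsilon<1$, $K\ge2$ and $L>L_*$, the optimal cost of reaching $\delta+\epsilon$ is $e^{\Theta(n(L-L_*))}$, up to a factor polynomial in $n$ and $1/\epsilon$ (Theorems 3.4 and 4.4). The lower bound uses $O(n^2)$ residuals.
4. With small step-sizes, the steepest descent direction and the Levenberg-Marquardt direction of [1] can fail for $\delta=0$ as soon as $L>\pi/\sqrt2$ (Proposition 4.6).

The closest earlier work is Chavent's size × curvature theory ([3], [4]). It already contains the inequality $L<L_*(\delta)$, for $\delta<1$, as a sufficient condition for the absence of parasitic stationary points. There the bounds concern the length and the full curvature of the paths joining all pairs of points. Here we show that the same curve separates polynomial from exponential complexity, and we determine what can be achieved beyond it. Recent global complexity bounds for Gauss-Newton methods ([5], [6]) use nondegeneracy, convexity or Polyak-Łojasiewicz hypotheses. Our class allows any number of parasitic minima.

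Some of the tools are classical. Our lower bounds hide the solution in a small region, as in [7] and more recently [8]. The point here is to do so with no loss in size or curvature. The estimate of Section 2.1 is related to Schur's bow lemma, and its extremal paths are the arcs and segments of Markov and Dubins [9].

## 2 Size, projected curvature and stationary points

### 2.1 Leaving a point of small residual

We first record three properties of $\Psi$.

- The last two formulas of (3) agree when $L=\pi-\arctan\delta$, where $\varphi=\arctan\delta$. So they define a continuous function on $\{L\ge L_*(\delta)\}$.
- $\Psi$ is nondecreasing in $L$, and $\Psi\ge\delta$. Indeed, for $\delta\le1$ it passes at $L_*$ from $\delta$ to $1+\sqrt{1-\delta^2}$. The second formula has derivative $\sin L\,\big(1-\cos L/\sqrt{\delta^2-\sin^2L}\big)\ge0$ in its range, and the third is increasing.
- As $\eta$ decreases to $0$,
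$$\Psi_\eta\stackrel{\rm def}{=}\Psi(L,\delta+\eta)+\eta\longrightarrow\Psi(L,\delta). \tag{4}$$
The only case which is not immediate is $\delta=1$, $L<\pi/2$, and there the second formula tends to $1$.

**Proposition 2.1** *Let $p$ be a $\mathcal C^2$ path of length $\ell\le L$, parameterized by arc length, with $|\langle p,a\rangle|\le r_L$ and $r(0)\le\delta$. Let $\eta>0$. If $\sigma(\ell)\le\eta$, then $r(\ell)\le\Psi_\eta$.*

*Proof.* If $\sigma(\ell)<0$, the maximum of $r$ on $[0,\ell]$ is attained at $0$ or at a zero of $\sigma$. We may therefore shorten the path and suppose $0\le\sigma(\ell)\le\eta$. Put $\delta'=\delta+\eta$. Since $r\le r_L+|\sigma|$, it suffices to prove $r_L(\ell)\le\Psi(\ell,\delta')$.

We unroll the cone over $p$ onto a plane. Put $k=-\langle p,a\rangle/r_L$ where $r_L>0$, and $k=0$ elsewhere, so that $|k|\le1$. The function $r_L=\|p-\sigma v\|$ is Lipschitz, and almost everywhere

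$$\sigma'=1-kr_L,\qquad r_L'=k\sigma .$$

Let $\Theta'=k$ and $z=(\sigma-ir_L)e^{i\Theta}$. Then $|z|=r$ and $z'=e^{i\Theta}$.

For $\varphi\in[0,\pi/2]$, multiply $z(\ell)=z(0)+\int_0^\ell e^{i\Theta}$ by $e^{i(\pi-\varphi-\Theta(\ell))}$ and take real parts. As $|\Theta(\ell-t)-\Theta(\ell)|\le t$, we get

$$r_L(\ell)\sin\varphi\le\delta'+\int_0^\ell\cos\big((\pi-\varphi-t)_+\big)\,dt. \tag{5}$$

*First case: $\ell\ge\pi-\arctan\delta'$.* Choose $\varphi$ with $\tan\varphi-\varphi=\ell+\delta'-\pi$. Then $\tan\varphi\ge\delta'>0$, and so $\ell\ge\pi-\varphi$. The integral equals $\sin\varphi+\ell-\pi+\varphi=\sin\varphi+\tan\varphi-\delta'$. Hence $r_L(\ell)\le1+1/\cos\varphi=\Psi(\ell,\delta')$.

*Second case: $\ell<\pi-\arctan\delta'$.* For $\varphi\le\pi-\ell$ the integral equals $\sin\varphi-\sin(\ell+\varphi)$. The value $\varphi=0$ gives $\sin\ell\le\delta'$. For $\varphi>0$ we obtain

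$$r_L(\ell)\le1-\cos\ell+\frac{\delta'-\sin\ell\cos\varphi}{\sin\varphi}.$$

We take $\cos\varphi=\sin\ell/\delta'$, or let $\varphi\to0$ if this quotient is $1$. The hypothesis of this case ensures $\varphi\le\pi-\ell$. Thus

$$r_L(\ell)\le1-\cos\ell+\sqrt{\delta'^2-\sin^2\ell}.$$

This is the claim if $\ell\ge L_*(\delta')$. Otherwise $\delta'\le1$ and $\ell\le\arcsin\delta'$. Then $\delta'-1+\cos\ell\ge0$, and its square exceeds $\delta'^2-\sin^2\ell$ by $2(1-\delta')(1-\cos\ell)\ge0$. So $r_L(\ell)\le\delta'=\Psi(\ell,\delta')$. ∎

### 2.2 Application to the output set

Take a model in $\mathcal M(K,L,\delta)$. Until the end of Section 3, norms and scalar products of tangent vectors refer to the metric of (H0). The standard Riemannian facts that we use can be found in [10].

By (2), the Gauss-Newton direction is $-\operatorname{grad}f$ for this metric, and its norm is the linearized displacement $\nu_L$. On a geodesic, $f''=1+\langle p,a\rangle$. So (H1) gives

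$$\|\operatorname{Hess}f\|\le1+r. \tag{6}$$

On a line $c(t)=x+ty$, the covariant acceleration is represented by the tangential part of $F''(y,y)$. With $\nu=\|y\|_x$ and $0\le K\nu t<1$, (H2) gives

$$\Big\|\frac{Dc'}{dt}\Big\|\le K\|c'\|^2,\qquad\frac{\nu}{1+K\nu t}\le\|c'(t)\|\le\frac{\nu}{1-K\nu t}. \tag{7}$$

Write $d(x)=d(x,x^*)$. By the Hopf-Rinow theorem, a minimizing geodesic goes from $x^*$ to any $x\ne x^*$. Let $u(x)$ be the final unit velocity of one of them. The first variation formula bounds the upper right derivative of the distance:

$$D^+d(c(t))\le\langle u(c(t)),c'(t)\rangle. \tag{8}$$

Applying Proposition 2.1 to the image of this geodesic, we obtain:

**Corollary 2.2** *If $d(x)\le L$ and $r(x)>\Psi_\eta$, then $\langle\operatorname{grad}f(x),u(x)\rangle>\eta$.*

So, above the limit residual, the Gauss-Newton direction also decreases the distance to the unknown point $x^*$.

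## 3 Curvature algorithms: description and global convergence

The first algorithm uses the step-size formula of [1] with a fixed radius. Put

$$D=L+\delta,\qquad M=2+(6+4K)D.$$

**Algorithm 3.1** *(Gauss-Newton with curvature steps)*

1. Choose $\eta>0$ and $0<R_m\le\eta/(\pi M)$. Set $k=0$.
2. While $r(x_k)>\Psi_\eta$ and $\nabla f(x_k)\neq0$:
   - (a) Compute $y_k$ by (2), $\nu_L=\|J(x_k)y_k\|$ and $r_L=(r(x_k)^2-\nu_L^2)^{1/2}$.
   - (b) Set $\displaystyle\alpha_k=\frac{R_m}{\nu_L}\arctan\frac{\nu_L}{R_m+r_L}$.
   - (c) Set $x_{k+1}=x_k+\alpha_ky_k$ and increase $k$.

**Theorem 3.2** *For a model in $\mathcal M(K,L,\delta)$, Algorithm 3.1 reaches a residual at most $\Psi_\eta$ in at most*

$$1+\frac{2L}{\eta}\Big(1+\frac D{R_m}\Big) \tag{9}$$

*iterations. Every step satisfies the Armijo condition with coefficient $1/3$. If $\delta<1$ and $L<L_*(\delta)$, then $\Psi_\eta=\delta+2\eta$ for small $\eta$.*

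With the largest $R_m$, the bound (9) is $O(\eta^{-2})$. In the last case of the theorem, taking $\delta=\min r$ shows that (1) is solved globally to accuracy $2\eta$.

*Proof.* We have $d(x_0)\le L$ and $r(x_0)\le D$. Suppose that $d(x_k)\le L$ and $\Psi_\eta<r(x_k)\le D$. Write $\nu=\nu_L$ and $\alpha=\alpha_k$. Corollary 2.2 gives $\eta<\nu\le D$.

The arctangent in the step-size is at most $\pi/2$, at most its argument, and at least its own sine. Therefore

$$\frac{R_m}{R_m+D}\le\alpha\le1,\qquad\alpha\nu\le\frac{\eta}{2M}. \tag{10}$$

In particular $K\alpha\nu\le1/8$. On $c(t)=x_k+ty_k$, $0\le t\le\alpha$, (7) gives $\frac89\nu\le\|c'\|\le2\nu$. Hence $r(c(t))\le3D$.

Consider the defect $e(t)=c'(t)+\operatorname{grad}f(c(t))$, which vanishes at $t=0$. By (6) and (7),

$$\Big\|\frac{De}{dt}\Big\|\le4K\nu^2+2(1+3D)\nu\le M\nu .$$

With (10) this gives $\|e(t)\|\le\eta/2<\nu/2$. Consequently

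$$\frac{d}{dt}f(c(t))=\langle e-c',c'\rangle\le-\tfrac89\nu\big(\tfrac89\nu-\tfrac12\nu\big)\le-\tfrac13\nu^2 .$$

This proves the Armijo condition, and shows that $r$ decreases during the whole step.

If $r(x_{k+1})\le\Psi_\eta$, the algorithm stops. Otherwise $r(c(t))>\Psi_\eta$ on $[0,\alpha]$. Whenever $d(c(t))\le L$, (8) and Corollary 2.2 then give

$$D^+d(c(t))\le-\langle u,\operatorname{grad}f\rangle+\|e\|<-\eta/2 .$$

So the distance never exceeds $L$, and $d(x_{k+1})\le d(x_k)-\eta\alpha_k/2$. The induction continues. The step-sizes other than the last one have sum at most $2L/\eta$, and (9) follows from (10). The final assertion is read from (3). ∎

When $L\ge L_*$, we add random restarts.

**Algorithm 3.3** *(Restarted algorithm, for $\delta<1$)*

1. Put $\vartheta=(L-L_*)_++1/n$, $m=\lceil48K\vartheta\rceil$, $\beta=\sqrt{12K\vartheta/m}$ and $h=\beta/(6K)$.
2. Repeat $\lceil2ne^{60Kn\vartheta}\rceil$ times:
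   - (a) From $x_0$, make $m$ moves $x\leftarrow x+hy$, each $y$ being uniform on the sphere $\|y\|_x=1$.
   - (b) From each of the $m+1$ points visited, run Algorithm 3.1 with size $L_*-1/n$ and the largest $R_m$, for at most the number (9) of iterations.
3. Return the best point found.

**Theorem 3.4** *Let $\delta<1$ and $0<\epsilon<1-\delta$. With a suitable $\eta$, Algorithm 3.3 reaches the residual $\delta+\epsilon$ on every model of $\mathcal M(K,L,\delta)$ with probability at least $1/2$. It uses at most*

$$C\,n\,(n+1/\epsilon)^2\,e^{Cn(L-L_*)_+}$$

*evaluations of $F$ and $J$, where $C$ depends only on $K$ and $\delta$.*

*Proof.* Take $\eta=\min(\epsilon/2,c/n)$, with $c=c(\delta)$ so small that $L_*(\delta)-1/n<L_*(\delta+\eta)$. By Theorem 3.2, it suffices that one walk visit a point with $d\le L_*-1/n$.

By (H2) and the Gauss equation, the sectional curvatures are at least $-2K^2$. The Hessian comparison theorem gives, in the barrier sense,

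$$\operatorname{Hess}d\le\sqrt2K\coth(\sqrt2Kd)\le\sqrt2K+1/d .$$

Consider a move from a point with $d(x)>L_*-1/n>1$. Since $\beta\le1/2$, we have $Kh\le1/12$. During the move, $\|c'\|\le12/11$ and $d\ge1/2$. With (7), this gives $(d\circ c)''\le6K$ in the barrier sense. So

$$d(x+hy)\le d(x)+h\langle u(x),y\rangle+3Kh^2 .$$

If $\langle u(x),y\rangle\le-\beta$, the distance decreases by at least $\beta^2/(12K)=\vartheta/m$. Comparing a spherical cap with its flat base shows that this event has probability at least

$$(1-\beta^2)^{(n-1)/2}/(2n)\ge e^{-n\beta^2}/(2n).$$

At most $m$ such moves are needed. As $\log2n\le n$, a walk succeeds with probability at least

$$(2n)^{-m}e^{-12Kn\vartheta}\ge e^{-60Kn\vartheta}/(2n).$$

All the walks fail with probability at most $1/e$. Each costs $O((m+1)\eta^{-2})$ evaluations, which gives the bound. ∎

## 4 Hard examples

An *algorithm* may now be any randomized procedure which knows $K,L,\delta$ and evaluates $F$ at points of its choice. An evaluation returns the germ of $F$, hence all its derivatives. The point returned counts as an evaluation. We take $x_0=0$.

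**Lemma 4.1** *Suppose that each model $F_j$ of a family coincides, outside a closed set $B_j$, with one fixed map $\bar F$ such that $\|\bar F\|>\varrho$. Suppose that, for a random index $j$, $\Pr(x\in B_j)\le\gamma$ for every $x$. Then any algorithm making $N$ evaluations reaches the residual $\varrho$ with probability at most $N\gamma$ on some $F_j$.*

*Proof.* Fix the random choices of the algorithm and run it on $\bar F$ for at most $N$ evaluations. With probability at least $1-N\gamma$, none of its points lies in $B_j$. The run on $F_j$ is then identical, and fails. Average over the random choices. ∎

### 4.1 Optimality of the limit residual

The next model is flat outside a ball. Inside the ball it follows a prescribed plane curve.

**Lemma 4.2** *There is an absolute constant $C_0$ with the following property. Let $\Theta$ be a $\mathcal C^3$ function vanishing outside $[0,S]$, with $|\Theta'|\le1$, and put $(X,Y)(s)=\int_0^s(\cos\Theta,\sin\Theta)$. Let $\eta,H>0$ and $A\ge\max(8S,C_0)$. For each unit vector $w\in\mathbb R^n$ there is a map $F_w:\mathbb R^n\to\mathbb R^{n+1}$ such that:*

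1. *(H0), (H1) and (H2) hold with $K=1+C_0/A$.*
2. *$F_w(x)=(x,-H)$ outside the closed ball $B_w$ of center $(A+\eta)w$ and radius $A$.*
3. *For $s\in[0,S]$, the point $(\eta+s)w$ is within geodesic distance $\eta+s$ of $0$, and its residual is $\|(\eta+X(s),\,Y(s)-H)\|$.*

*Moreover, with $\theta^2=\eta/(A+\eta)$,*

$$x\in B_w\ \Longrightarrow\ \langle x,w\rangle\ge\theta\|x\|>0. \tag{11}$$

*Proof.* Fix a nonincreasing $\mathcal C^4$ function $\chi$, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$. Define

$$\mu(t)=X(t)-t\quad(t\le S),\qquad\mu(t)=\mu(S)\,\chi\big(4(t-S)/A\big)\quad(t\ge S).$$

Then $|\mu|\le2S\le A/4$, and $\mu'$ is bounded by an absolute constant. For $t\ge A/2$, $\mu=0$ and $Y$ is constant. Since $\mu(S)\le0$, the curve $(t+\mu,Y)$ has speed at least $1$. Its acceleration is at most $1$ if $C_0$ is large.

With $b=(A+\eta)w$, $t=A-\|x-b\|$ and $\omega=(x-b)/\|x-b\|$, set

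$$F_w(x)=\big(x-\mu(t)\omega,\ Y(t)-H\big).$$

This map is affine where $\|x-b\|\le A/2$, and item 2 holds. Along the ray through $w$ we have $F_w((\eta+s)w)=((\eta+X(s))w,\,Y(s)-H)$ for $s\le S$, which gives item 3.

Let $\|x-b\|\ge A/2$, and write $y=-\tau\omega+\xi$ with $\xi\perp\omega$. Then

$$F_w'y=\Big(-(1+\mu')\tau\omega+\Big(1-\frac{\mu}{\|x-b\|}\Big)\xi,\ Y'\tau\Big),$$

so $\|F_w'y\|^2\ge\tau^2+\|\xi\|^2/4$, and (H0) follows. Along $y$, the derivatives $t''$, $\omega'$, $\omega''$ are of order $\|y\|^2/A$, $\|y\|/A$, $\|y\|^2/A^2$. Hence

$$F_w''(y,y)=\tau^2(-\mu''\omega,Y'')+O(\|y\|^2/A),$$

which gives (H2).

The output set is a hypersurface of revolution. It is flat where $t\notin[0,S]$. Elsewhere its principal curvatures have absolute values $|\Theta'|$ and $|\sin\Theta|/(A-X)$, both at most $1$. This gives (H1).

Finally, $x\in B_w$ implies

$$2(A+\eta)\langle x,w\rangle\ge\|x\|^2+\eta(A+\eta)\ge2\|x\|\sqrt{\eta(A+\eta)},$$

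which is (11). ∎

For $w$ uniform on the sphere, (11) and the usual bound for spherical caps ([11], Lemma 2.2) give

$$\Pr(x\in B_w)\le e^{-n\theta^2/2}. \tag{12}$$

**Theorem 4.3** *Let $K\ge1$, $L>L_*(\delta)$ and $0\le\varrho<\Psi(L,\delta)$. There is $c=c(L,\delta,\varrho)>0$ such that any algorithm making $N$ evaluations reaches the residual $\varrho$ with probability at most $Ne^{-cn}$ on some model of $\mathcal M(K,L,\delta)$ with $q=n+1$.*

*Proof.* By continuity, there are $\lambda>1$ and $L'<L/\lambda$ such that, with $\delta'=\delta/\lambda$,

$$L'>L_*(\delta'),\qquad\Psi(L',\delta')>\varrho.$$

Consider the plane curve issued from the origin with angle $\Theta_0(s)=\min(s,\theta_0)$.

- In the second case of (3), take $\theta_0=L'$. The point of arc length $L'$ is $(X_0,Y_0)=(\sin L',\,1-\cos L')$.
- In the third case, take $\theta_0=\pi-\varphi$. Up to arc length $L'$ the straight part has length $\tan\varphi-\delta'$, and $(X_0,Y_0)=(\delta'\cos\varphi,\ 1+1/\cos\varphi-\delta'\sin\varphi)$.

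In both cases $Y_0+\sqrt{\delta'^2-X_0^2}=\Psi(L',\delta')$. Take $\eta$ small, and take $\Theta$ as in Lemma 4.2, uniformly close to $\Theta_0$ on $[0,L]$.

If $\delta'>0$, then $|X_0|<\delta'$. We put $s^*=L'$ and

$$H=Y(s^*)+\sqrt{\delta'^2-(\eta+X(s^*))^2}.$$

If $\delta'=0$, the curve of angle $\Theta_0$ crosses the vertical axis transversally at $L'$. So $\eta+X(s^*)=0$ for some $s^*$ close to $L'$, and we put $H=Y(s^*)$.

In both situations $H>\varrho$, $\eta+s^*\le L/\lambda$, and the residual of $F_w$ at $(\eta+s^*)w$ equals $\delta'$. Choose $A$ so large that $1+C_0/A\le\lambda$. Then $\lambda F_w\in\mathcal M(1,L,\delta)$, and its residual exceeds $\varrho$ outside $B_w$. None of these choices depends on $n$. We conclude by (12) and Lemma 4.1. ∎

For $L<L_*$ nothing better than $\Psi=\delta$ can be guaranteed, since $\delta$ may be the minimum of $r$. So Theorems 3.2 and 4.3, with (4), identify the limit for every $L\ne L_*(\delta)$.

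### 4.2 Growth of the cost beyond the critical size

**Theorem 4.4** *Let $\delta<1$, $0<\epsilon<1-\delta$, $K\ge2$ and $L>L_*(\delta)$. An algorithm which reaches the residual $\delta+\epsilon$ with probability at least $1/2$ on every model of $\mathcal M(K,L,\delta)$ needs at least $\frac12e^{cn(L-L_*)}$ evaluations, where $c>0$ depends only on $\delta$. Models with $q=O(n^2)$ suffice.*

*Proof. Sizes close to $L_*$.* Put

$$\Delta=\min(L-L_*,1),\qquad\eta=\Delta\sqrt{1-\delta^2}/15,\qquad s_1=L_*+\Delta/2 .$$

In Lemma 4.2 take $S=10$, and $\Theta$ nondecreasing with $s-\eta\le\Theta(s)\le s$ on $[0,\pi+1]$.

On $[L_*,s_1]$ the cosine is at most $-0.8\sqrt{1-\delta^2}$, so $\sin s_1\le\delta-6\eta$. Since $|X(s_1)-\sin s_1|\le5\eta$, we get $\eta+X(s_1)\le\delta$.

At a point $s_0\le s_1$ where $\Theta=\pi/2$, both $X$ and $Y$ are at least $1$, because $0\le\Theta'\le1$. Hence $\eta+X(s^*)=\delta$ for some $s^*\in[s_0,s_1]$. Also $H=Y(s^*)\ge1$. Indeed $Y$ increases until $\Theta=\pi$, and if this angle is reached, then $Y\ge2$ there and at most a length $1/2$ remains.

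We have $\eta+s^*\le L$. With $A=\max(80,C_0)$, the models $F_w$ thus belong to $\mathcal M(2,L,\delta)$. By (12) and Lemma 4.1, at least $\frac12e^{cn\Delta}$ evaluations are needed. This proves the theorem for $L$ below any absolute constant.

*Large sizes.* We use an output set of exponential volume growth. It is built from overlapping layers, as in Blanuša's embedding of hyperbolic space [12], and from tori of bounded curvature, as in [13]. Below, $C$ denotes absolute constants.

Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. There is a family $\Omega$ of $O(n^2)$ vectors of $\{\pm1\}^{n-1}$ whose coordinates are uniform and four-wise independent [14]. The map $E(z)=|\Omega|^{-1/2}(e^{i\langle\omega,z\rangle})_{\omega\in\Omega}$, viewed as real, satisfies

$$\|E\|=1,\qquad E'\xi\perp E,\qquad\|E'\xi\|=\|\xi\|,\qquad\|E''(\xi,\xi)\|\le\sqrt3\|\xi\|^2 .$$

Let $\psi$ be smooth and supported in $]-1,1[$, with $\sum_{j\in\mathbb Z}\psi(t-j)^2=1$. For an integer $T\ge2$ put

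$$G(t,z)=\Big(t-T,\ \sum_{j\text{ even}}\psi(t-j)E(2^jz),\ \sum_{j\text{ odd}}\psi(t-j)E(2^jz)\Big).$$

Each sum has at most one nonzero term. For $y=(\tau,\xi)$ let $|y|^2=\tau^2+4^t\|\xi\|^2$, which is a complete hyperbolic metric. Then

$$|y|/2\le\|G'y\|\le C|y|,\qquad\|G''(y,y)\|\le C|y|^2 .$$

For $\|b\|\le1$, put $g_b=G(T,b)$, a unit vector, and $\chi_b=\chi\big((t-T)^2+4^T\|z-b\|^2\big)$. The first two derivatives of $\chi_b$ along $y$ are bounded by $C|y|$ and $C|y|^2$. Define

$$F_b=\Lambda\,\big(G-\chi_b\,g_b,\ 1-\chi_b\big).$$

Since $\|G'y\|\le\|G'y-(\chi_b'y)g_b\|+|\chi_b'y|$, we have

$$\Lambda|y|/\sqrt8\le\|F_b'y\|\le C\Lambda|y|,\qquad\|F_b''(y,y)\|\le C\Lambda|y|^2 .$$

For a large absolute constant $\Lambda\ge2$, (H0) and (H2) hold with $K=1$, and so does (H1).

Now $F_b(T,b)=0$. The path through $(0,b)$ shows that $(T,b)$ is within distance $C_1(1+T)$ of the origin, with $C_1$ absolute. Outside the support of $\chi_b$, $F_b$ equals $\Lambda(G,1)$, whose norm is at least $2$.

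The unit ball contains at least $2^{(T-2)(n-1)}$ points $b$ at mutual distances at least $2^{2-T}$. The corresponding supports are disjoint. For $L\ge8C_1$ take $T=\lfloor L/C_1\rfloor-1$, so that $T-2\ge L/(2C_1)$. Lemma 4.1, with $b$ uniform among these points, completes the proof. ∎

### 4.3 Models given by a program

One might hope to avoid these bounds by reading the code of the model. By a *program* we mean one which evaluates $F,F',F''$ at rational points, to any requested precision, in polynomial time.

**Theorem 4.5** *Fix $L>L_*(\delta)$ and $0\le\varrho<\Psi(L,\delta)$. Suppose that a randomized polynomial-time algorithm, given the program of any model of $\mathcal M(1,L,\delta)$, reaches the residual $\varrho$ with probability at least $1/2$. Then NP = RP.*

*Proof.* By [15], it suffices to find in randomized polynomial time the satisfying assignment of a Boolean formula in $m$ variables which has exactly one. As in [16], we encode assignments by a list-decodable code. We use the following result [17]: given $N$ points of $\mathbb F_Q^2$, one can list in polynomial time all polynomials of degree at most $m$ whose graphs contain more than $\sqrt{mN}$ of them.

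Take the models $\lambda F_w$ of Theorem 4.3. We may choose $\Theta$ and $\chi$ piecewise polynomial with rational data, and $\eta,A,\lambda$ rational. If $\delta>0$, we decrease $H$ slightly to a rational number. If $\delta=0$, we take $\Theta$ constant near $s^*$, so that $H$ is given by the intersection of two lines. Then $\lambda F_w$ can be evaluated in polynomial time from $w$. We also decrease $\theta$ in (11) to a positive rational number.

Let $Q=O(m)$ be a prime larger than $128m/\theta^6$, and let $n=Q^2$. To an assignment associate the polynomial $P$ over $\mathbb F_Q$ which has it as coefficients, and the unit vector

$$w_P=Q^{-1/2}\sum_{i\in\mathbb F_Q}e_{(i,P(i))}\in\mathbb R^{Q^2}.$$

Given $x\ne0$, call $(i,j)$ *heavy* if $|x_{ij}|\ge\theta\|x\|/(2\sqrt Q)$. There are at most $4Q/\theta^2$ heavy pairs. If $x\in B_{w_P}$, then by (11) the heavy pairs contribute at least $\theta\|x\|/2$ to $\langle x,w_P\rangle$. By the Cauchy-Schwarz inequality, at least $\theta^2Q/4>\sqrt{4mQ/\theta^2}$ of them lie on the graph of $P$. So we can compute in polynomial time a list containing all $P$ with $x\in B_{w_P}$.

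The program computes this list and tests its members in the formula. It evaluates $\lambda F_{w_P}$ if it finds a satisfying $P$, and $\lambda(x,-H)$ otherwise. It therefore evaluates exactly the model of the satisfying assignment, although it is written from the formula alone. Any point of residual at most $\varrho$ lies in the corresponding ball, and its list contains the assignment. ∎

### 4.4 Comparison of descent directions

For $\delta=0$, the Gauss-Newton direction with short steps succeeds for every $L<\pi$. The two other directions tested in [1] do not.

**Proposition 4.6** *Let $L>\pi/\sqrt2$ and $0<B<1$. There are a model in $\mathcal M(1,L,0)$, with $n=2$ and $q=3$, and a number $\bar\alpha>0$ with the following property. For all step-sizes in $]0,\bar\alpha]$, the residual stays above $1/2$ both for steepest descent and for the Levenberg-Marquardt direction with damping $\frac{B}{1-B}\|J^tJ\|$.*

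*Proof.* Let $\gamma$ be a smooth plane curve of unit speed and curvature at most $1$. Let it equal $(\sin s,1-\cos s)$ for $s\le5\pi/4$, and let its angle stay in $[5\pi/4,4\pi/3]$ afterwards. Put

$$F(x)=(\gamma(s),z),\qquad(s,z)=Ux,$$

where $U$ is symmetric, with eigenvalue $1$ on $e=(1,-1)/\sqrt2$ and a small eigenvalue $\kappa>0$ on $e^\perp$.

Choose $b\in\,]\pi,5\pi/4[$ with $b/\sqrt2\le L$, and start here from $(s,z)=(b/2,b/2)$. The metric is Euclidean in $(s,z)$, so the model is in $\mathcal M(1,L,0)$.

In these coordinates, as $\kappa\to0$, both direction fields tend to positive multiples of $-ee^t\nabla f$. The limit flow follows the line $s+z=b$, with $s'$ proportional to $b-s-\sin s$. This is positive on $[b/2,b]$. So the flow reaches $(b,0)$ in finite time, with $f\ge1-\cos b>1$ on the way.

This point belongs to the bounded open set $W=\{s>\pi,\ f<2\}$. For small $\kappa$ and $\bar\alpha$, the iterates stay close to the limit trajectory until they enter $W$. In $W$, small steps decrease $f$ along their whole length. They cannot cross $s=\pi$, where $f\ge2$. Finally $r\ge1/\sqrt2$ on $W$. ∎

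## Conclusion

Under (H0)–(H3), and away from the critical size, the radius of projected curvature determines the best residual that can be guaranteed without exponential cost. The full curvature affects only the number of iterations. The Gauss-Newton direction with short curvature steps attains this residual. Past the critical size, under the hypotheses of Theorem 4.4, restarting the same algorithm is optimal up to polynomial factors and the constant in the exponent.

We have not determined this constant, nor the complexity at $L=L_*$ beyond the upper bounds of Section 3. Singular Jacobians and constraints on the parameters are not covered. The lower bounds are worst-case statements, and a particular model may be easier because of structure other than its curvature.
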